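# The Approximation Threshold of Robust Maximum Capture Facility Location under GEV Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust maximum capture problem of Dam, Ta and Mai, customers follow a generalized extreme value (GEV) model whose utilities lie in convex uncertainty sets. Their main theorem states that the worst-case captured demand is submodular, so that greedy selection achieves the ratio $1-1/e$. We show that both statements are false, and we replace them with the exact approximation threshold. Suppose the uncertainty sets have spread at most $\delta$, the nest parameters are at most $\mu$, and the benchmark solution captures at most a share $s$ of each zone. The threshold is then $\min\{\beta_\mu(s),e^{-\delta}\beta_\mu(0)\}$ for an explicit Poisson expectation $\beta_\mu\ge 1-1/e$. One randomized polynomial-time algorithm comes arbitrarily close to this ratio under any matroid constraint, and exceeding it is NP-hard under a cardinality constraint. In particular, the ratio $1-1/e$ survives the loss of submodularity up to a sharp critical spread. Below that spread it is strictly exceeded for every $s<1$. We also find the exact threshold when the uncertainty is coupled across zones.

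**Keywords:** competitive facility location, maximum capture, robust optimization, GEV models, approximation algorithms, hardness of approximation

## 1 Introduction

A firm that enters a competitive market must choose its sites before it knows how customers will value them. In the maximum capture problem (MCP) of Benati and Hansen (2002), a discrete choice model predicts the demand won by each set of sites. Dam et al. (2023) made this model robust by letting an adversary choose the utilities of each customer zone from a convex set. Their Theorem 2 asserts that the resulting objective is submodular for every GEV model, and their Corollary 1 deduces a $(1-1/e)$ guarantee for the greedy heuristic.

These assertions overlook a hedging effect. If no scenario is bad for two sites at once, the pair can be worth more than the sum of its parts. We determine exactly what this effect costs a polynomial-time algorithm.

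**Our contributions:** For $\mu\in[1,\infty]$, $s\in[0,1]$ and $\delta\ge0$, with $1/\infty=0$, let

$$
\beta_\mu(s)=\frac1e\sum_{n\ge1}\frac1{n!}\,\frac{n^{1/\mu}}{1-s+s\,n^{1/\mu}},
\qquad
\alpha(\delta,\mu,s)=\min\{\beta_\mu(s),\;e^{-\delta}\beta_\mu(0)\}. \tag{1}
$$

Here $\mu$ bounds the nest parameters. The value $\mu=1$ covers the multinomial logit (MNL) model, and $\mu=\infty$ allows every GEV model. The spread $\delta$, defined in Section 2, is never larger than the longest range of an uncertain utility. The parameter $s$ bounds the zone shares of the solution we compare against, and $s=1$ gives the usual approximation ratio.

Our main result, Theorem 1, is that $\alpha(\delta,\mu,s)$ is the approximation threshold of the robust MCP. Under MNL, for example, the threshold for $s=1$ equals $1-1/e$ exactly when $\delta\le 0.458\ldots$. If an optimal solution captures at most half of each zone, the ratio rises to $2/e$ for all $\delta\le0.306\ldots$. Without a bound on the spread, no constant ratio is possible.

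The greedy heuristic cannot give these results, because its ratio is below $1-1/e$ for every $\delta>0$ (Proposition 3). Theorem 2 removes the assumption that the uncertainty sets of different zones are independent. The threshold changes, but the same algorithm attains it.

**Literature review:** The deterministic MCP is monotone and submodular under every GEV model (Dam et al., 2022). The resulting ratio $1-1/e$ is optimal already under MNL, as El Housni and Udwani (2023) show for an equivalent assortment problem. Le et al. (2024) give hardness results and exact methods for cross-nested models.

Robust submodular maximization is inapproximable in general (Krause et al., 2008). When the uncertainty is bounded, a standard remedy is to optimize a submodular lower bound (Lu et al., 2015; Chen et al., 2016). In our setting this sandwich argument gives $e^{-\delta}(1-1/e)$. Our ratio is strictly larger whenever $\delta>0$ and $\mu<\infty$. Analyses of greedy selection for nonsubmodular objectives, such as that of Das and Kempe (2011), are subject to the upper bound in Proposition 3.

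Several of our tools come from earlier work. Ratios of Poisson expectations appear in Makarychev and Sviridenko (2018), Dudycz et al. (2020) and Barman et al. (2021) for concave objectives without uncertainty. The function $\beta_\mu$ is of this type, and $\beta_\mu(0)$ is the known constant for power functions. The concave Poisson objective is an idea of Dughmi et al. (2011), and we round it as in Calinescu et al. (2011). The stable-mixture view of nested models is due to Cardell (1997), Fougères et al. (2009) and Galichon (2022), among others. Our reductions add an adversary to the partition systems of Feige (1998) and Barman et al. (2021).

The main new step is Lemma 2. It shows that the loss from hedging and the loss from market saturation do not accumulate, which is why (1) is a minimum.

**Paper outline:** Section 2 defines the model and its parameters. Section 3 states the results and proves the key inequality. Section 4 gives the algorithm, Section 5 the reductions, and Section 6 concludes. Two proofs are deferred to the appendix.

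**Notation:** We write $[m]=\{1,\dots,m\}$, $\mathbf 1_S$ for the indicator vector of $S$, and $\circ$ for the entrywise product. Powers and exponentials of vectors are entrywise. The variables $N,N_1,N_2,\dots$ are independent Poisson variables of mean one, and $\gamma=1/\mu$. The function $h(t)=t/(1+t)$ is increasing, concave and 1-Lipschitz on $\mathbb R_+$, and $h(ct)\le c\,h(t)$ for $c\ge1$.

## 2 Background: The Robust MCP under GEV Models

### 2.1 The GEV family

A GEV model is specified by a choice probability generating function (CPGF) $G:\mathbb R_+^m\to\mathbb R_+$. This function is continuous, homogeneous of degree one, positive away from the origin, and smooth on the open orthant. Its mixed partial derivatives in distinct variables are nonnegative for odd orders and nonpositive for even orders.

Thus $G$ is nondecreasing. It is also convex: the matrix $\mathrm{diag}(\mathbf Y)\nabla^2G(\mathbf Y)\,\mathrm{diag}(\mathbf Y)$ has nonpositive off-diagonal entries and, by homogeneity, zero row sums.

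For $1\le\mu<\infty$, we say that $G$ has *index at most $\mu$* if some random vector $\mathbf A\in\mathbb R^m_+$ satisfies

$$
e^{-G(\mathbf Y)}=\mathbb E\exp\Big(-\sum_jA_jY_j^\mu\Big)\qquad\text{for all }\mathbf Y\in\mathbb R^m_+. \tag{2}
$$

By convention, every CPGF has index at most $\infty$.

A *network GEV model* is given by a rooted acyclic graph whose sinks are the locations. A sink $j$ carries $G_j=Y_j$. Every other node $l$ carries $G_l=(\sum_c a_{lc}G_c^{\mu_l})^{1/\mu_l}$, where $c$ ranges over the children of $l$ and $a_{lc}\ge0$. The nest parameters $\mu_l\ge1$ do not decrease along arcs, and $G$ is the function at the root. The MNL, nested logit and cross-nested logit models are special cases.

**Proposition 1 (Index of the standard models).** *A network GEV model whose nest parameters are at most $\mu$ has index at most $\mu$.*

The proof is in Appendix A.1.

### 2.2 The robust MCP

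Each zone $i\in I$ has a demand $q_i>0$, a CPGF $G^i$, and a nonempty compact convex set $\mathcal V_i\subset\mathbb R^m$ of utility vectors. We call $e^{v_j}$ the *attraction* of location $j$, and we normalize the competitor's attraction to one. The feasible sets $\mathcal K$ are the independent sets of a matroid on $[m]$, for instance the sets of size at most $C$. The problem is

$$
\max_{S\in\mathcal K}\ f^{\rm WC}(S)=\sum_{i\in I}q_i\,h(\phi^i(S)),
\qquad
\phi^i(S)=\min_{\mathbf v\in\mathcal V_i}G^i(e^{\mathbf v}\circ\mathbf 1_S). \tag{RMCP}
$$

Let $\mathrm{OPT}_s$ be the largest value of a feasible set $T$ whose *zone shares* $h(\phi^i(T))$ are all at most $s$. Then $\mathrm{OPT}=\mathrm{OPT}_1$ is the optimal value.

For an uncertainty set $\mathcal V$, put $\underline v_j=\min_{\mathbf v\in\mathcal V}v_j$. The *spread* of $\mathcal V$ is

$$
\max_{k\in[m]}\ \min\{\|\mathbf v-\underline{\mathbf v}\|_\infty:\ \mathbf v\in\mathcal V,\ v_k=\underline v_k\}.
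$$

So the spread is at most $\delta$ when each location has a worst scenario in which all other locations are within $\delta$ of their own worst utilities. This holds whenever $\mathcal V$ has *width* at most $\delta$, meaning that each coordinate ranges over an interval of length at most $\delta$. The spread can be much smaller than the width. Every box, for example, has spread zero.

A *$(\delta,\mu)$-instance* is one in which all spreads are at most $\delta$ and all indices are at most $\mu$. With $\mathbf w^i=e^{\underline{\mathbf v}^i}$, define

$$
\underline f(S)=\sum_iq_i\,h(G^i(\mathbf w^i\circ\mathbf 1_S)).
$$

This is a deterministic MCP objective, so it is monotone and submodular (Dam et al., 2022). Monotonicity and homogeneity of the $G^i$ give

$$
\underline f\le f^{\rm WC}\le e^\delta\underline f. \tag{3}
$$

Running times count arithmetic operations, random draws, matroid independence tests and evaluations of the $G^i$. We take the vectors $\mathbf w^i$ as given, since each entry requires only one linear minimization over $\mathcal V_i$.

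## 3 Approximability of the Robust MCP

### 3.1 Loss of submodularity

Take one MNL zone of unit demand and two locations. Let $\mathcal V$ be the segment from $(0,-\ln9)$ to $(-\ln9,0)$. Then $\phi(\{1\})=\phi(\{2\})=1/9$ and $\phi(\{1,2\})=2/3$, so

$$
f^{\rm WC}(\{1,2\})=\tfrac25>\tfrac1{10}+\tfrac1{10}=f^{\rm WC}(\{1\})+f^{\rm WC}(\{2\}).
$$

This contradicts Theorem 2 of Dam et al. (2023). The error lies in their Lemma 1, which computes second derivatives of a minimum as if the minimizer did not move. Here $\min_{\mathbf v\in\mathcal V}(x_1e^{v_1}+x_2e^{v_2})=\frac23\sqrt{x_1x_2}$ for $1/9<x_1/x_2<9$. Its mixed derivative is positive, whereas that lemma gives zero. The failure is not special to this example.

**Proposition 2 (When robustness preserves submodularity).** *For an MNL zone, the worst-case share $S\mapsto h(\phi(S)/U_0)$ is submodular for every competitor attraction $U_0>0$ if and only if the spread is zero.*

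**Proof.** The spread is zero exactly when $\underline{\mathbf v}\in\mathcal V$. In that case the share equals its deterministic counterpart at $\underline{\mathbf v}$, which is submodular. Conversely, submodularity gives $h(\phi([m])/U_0)\le\sum_jh(w_j/U_0)$. Multiplying by $U_0$ and letting $U_0\to\infty$ yields $\min_{\mathbf v\in\mathcal V}\sum_je^{v_j}\le\sum_je^{\underline v_j}$. Hence $\underline{\mathbf v}\in\mathcal V$. ∎

The greedy guarantee fails as well, however small the uncertainty. The next result is proved in Appendix A.2.

**Proposition 3 (An upper bound for the greedy heuristic).** *For all $\delta,\epsilon>0$, there is a cardinality-constrained MNL instance with polyhedral uncertainty sets of width at most $\delta$ on which greedy maximization of $f^{\rm WC}$ obtains at most $\big(\frac{e-1}{e-1+e^\delta}+\epsilon\big)\mathrm{OPT}$.*

### 3.2 The approximation threshold

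**Theorem 1 (Exact threshold of the robust MCP).** *Let $\delta\ge0$, $\mu\in[1,\infty]$, $s\in(0,1]$ and $\epsilon\in(0,1)$.*

*(i) There is a randomized algorithm that, on every $(\delta,\mu)$-instance, returns $S\in\mathcal K$ with*

$$
\mathbb E f^{\rm WC}(S)\ge(1-\epsilon)\,\alpha(\delta,\mu,s)\,\mathrm{OPT}_s .
$$

*It runs in time polynomial in $m$, $|I|$ and $1/\epsilon$, and it does not use $\delta$ or $s$.*

*(ii) There is a constant $z>0$ for which it is NP-hard to distinguish $(\delta,\mu)$-instances with $\mathrm{OPT}_s\ge z$ from those with $\mathrm{OPT}\le(\alpha(\delta,\mu,s)+\epsilon)z$. This holds with unit total demand, a cardinality constraint, and nested logit models (MNL models if $\mu=1$). Each $\mathcal V_i$ can be taken to be a polytope of width at most $\delta$ with a constant number of vertices.*

We prove (i) here, using three lemmas, and (ii) in Section 5. Note that $\beta_\mu(s)$ is continuous in $(1/\mu,s)$ and nonincreasing in each of $\mu$ and $s$. Moreover, $\beta_\mu(1)=\beta_\infty(s)=1-1/e$. For finite $\mu$, it is strictly decreasing in $s$, and

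$$
\beta_\mu(0)=\mathbb EN^\gamma\le1,\qquad \mathbb E\,h(tN^\gamma)=\beta_\mu(h(t))\,h(t)\quad(t>0). \tag{4}
$$

The lemmas assume $\mu<\infty$. The first concerns one zone. It replaces the CPGF by a linear function whose largest coefficient gains nothing from hedging.

**Lemma 1 (Linearization).** *Let $G$ have index at most $\mu$, let $\mathcal V$ have spread at most $\delta$, and let $\emptyset\ne T\subseteq[m]$. There is a nonzero $\mathbf a\in\mathbb R^T_+$ such that, with $W=\sum_ja_j$ and $p=\max_ja_j/W$,*

$$
\phi(T)\le W\big(p+(1-p)e^\delta\big)
\qquad\text{and}\qquad
G(\mathbf w\circ\mathbf y)\ge\mathbf a\cdot\mathbf y\quad\text{for all }\mathbf y\in\mathbb R^T_+ .
$$

*Here vectors indexed by $T$ are extended by zeros.*

**Proof.** The function $\Gamma(\mathbf y)=G(\mathbf w\circ\mathbf y)$ is convex, nondecreasing and homogeneous of degree one on $\mathbb R^T_+$. By (2), it is differentiable on $(0,\infty)^T$.

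For $k\in T$, let $\mathbf y^k\in\mathbb R^T$ have entry $1$ at $k$ and $e^\delta$ elsewhere. Let $\bar{\mathbf y}=\sum_k\lambda_k\mathbf y^k$ minimize $\Gamma$ over the convex hull of these vectors, and set $\mathbf a=\nabla\Gamma(\bar{\mathbf y})\ge0$. Euler's identity gives $\mathbf a\cdot\bar{\mathbf y}=\Gamma(\bar{\mathbf y})>0$. Convexity then gives $\Gamma(\mathbf y)\ge\mathbf a\cdot\mathbf y$.

The spread bound provides $\mathbf v^k\in\mathcal V$ with $e^{v^k_j}\le w_jy^k_j$ for all $j\in T$. The point $\mathbf v=\sum_k\lambda_k\mathbf v^k$ lies in $\mathcal V$, and $e^{v_j}\le w_j\bar y_j$ for $j\in T$ by convexity of the exponential. First-order optimality of $\bar{\mathbf y}$ now yields

$$
\phi(T)\le\Gamma(\bar{\mathbf y})=\mathbf a\cdot\bar{\mathbf y}\le\min_{k\in T}\mathbf a\cdot\mathbf y^k=W\big(p+(1-p)e^\delta\big).\qquad∎
$$

**Lemma 2 (The two losses do not accumulate).** *Let $\mathbf a\in\mathbb R^T_+$ be nonzero, with $W=\sum_ja_j$ and $p=\max_ja_j/W$. Suppose $0<\phi\le W(p+(1-p)e^\delta)$, and let $s=h(\phi)$. Then $Z=\sum_ja_jN_j^\gamma$ satisfies*

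$$
\mathbb E\,h(Z)\ge\alpha(\delta,\mu,s)\,s .
$$

**Proof.** Write $b=\beta_\mu(0)$, $\beta=\beta_\mu(s)$ and $\rho=\beta/b$.

*Step 1: reduction to the critical spread.* Put $c=\max\{1,\rho e^\delta\}$. Then $\alpha(\delta,\mu,s)=\beta/c$ and $\phi\le cW(p+(1-p)/\rho)$. Also $h(Z)\ge h(cZ)/c$. After replacing $\mathbf a$ by $c\mathbf a$, it therefore suffices to prove $\mathbb Eh(Z)\ge\beta s$ under the assumption

$$
\frac s{1-s}=\phi\le W\Big(p+\frac{1-p}\rho\Big). \tag{5}
$$

*Step 2: reduction to a variance bound.* Let $J$ have the law $\Pr(J=n)=n^\gamma/(e\,b\,n!)$ for $n\ge1$. Condition on $N_j$ and apply Jensen's inequality to the other variables. This gives

$$
\mathbb E\frac{N_j^\gamma}{1+Z}\ \ge\ \mathbb E\frac{N_j^\gamma}{1+b(W-a_j)+a_jN_j^\gamma}\ =\ b\,\mathbb E\frac1{1+bW+a_j(J^\gamma-b)} .
$$

Since $J^\gamma\ge1\ge b$, replacing $a_j$ by $pW$ does not increase the last expression. Multiplying by $a_j$ and summing over $j$, we get

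$$
\mathbb Eh(Z)\ge b\,\mathbb E\frac1{1/W+(1-p)b+pJ^\gamma}.
$$

Define

$$
u(n)=\frac1{1-s+sn^\gamma},\qquad U=u(J),\qquad \kappa=\frac{1-s}\rho+sb .
$$

By (1), $\mathbb EU=\rho$. We bound $1/W$ using (5), and then apply the inequality $1/t\ge2U-U^2t$, which holds for all $t>0$:

$$
\mathbb Eh(Z)\ \ge\ bs\,\mathbb E\frac1{p/U+(1-p)\kappa}\ \ge\ bs\Big[\rho+(1-p)\big(\rho-\kappa\,\mathbb EU^2\big)\Big].
$$

As $b\rho=\beta$, it remains to show that $\kappa\,\mathbb EU^2\le\rho$. Since $\kappa\rho=1-s(1-\beta)$, this is equivalent to

$$
\operatorname{Var}U\le s(1-\beta)\,\mathbb EU^2. \tag{6}
$$

*Step 3: proof of (6).* We use the following discrete Poincaré inequality (Johnson, 2017, Theorem 1.5 and Proposition 4.2, building on Caputo et al., 2009). Let $J$ have support $\{1,2,\dots\}$, and put $d_n=\Pr(J=n-1)/\Pr(J=n)$. If $d_{n+1}-d_n\ge1$ for all $n\ge1$, then every bounded function $u$ satisfies

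$$
\operatorname{Var}u(J)\le\mathbb E\big(u(J+1)-u(J)\big)^2 .
$$

In our case $d_n=(n-1)^\gamma n^{1-\gamma}$. Hölder's inequality gives $d_n+1\le n^\gamma(n+1)^{1-\gamma}=d_{n+1}$, so the hypothesis holds.

Let $x=(n+1)^\gamma-n^\gamma\in(0,1]$. Since $(n+1)^\gamma-1\ge x$, we have $u(n+1)\le1/(1+sx)$. Hence

$$
0\le u(n)-u(n+1)=sx\,u(n)u(n+1)\le\frac{sx}{1+sx}\,u(n)\le\frac s{1+s}\,u(n).
$$

It follows that $\operatorname{Var}U\le\frac{s^2}{(1+s)^2}\mathbb EU^2$.

Finally, the Poisson identity $\mathbb E[N\psi(N)]=\mathbb E\psi(N+1)$ gives $\beta_1(s)=\mathbb E[1/(1+sN)]$. The same identity and Jensen's inequality give

$$
1-\beta\ \ge\ 1-\beta_1(s)=\mathbb E\frac{sN}{1+sN}=\mathbb E\frac s{1+s+sN}\ \ge\ \frac s{1+2s}\ \ge\ \frac s{(1+s)^2}.
$$

The last two bounds together prove (6). ∎

The third lemma says that the Poisson expectation just bounded can be optimized. For $\mathbf n\in\mathbb Z^m_+$ and $\mathbf x\in[0,1]^m$, let

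$$
g(\mathbf n)=\sum_iq_i\,h\big(G^i(\mathbf w^i\circ\mathbf n^\gamma)\big),\qquad F(\mathbf x)=\mathbb E\,g(\mathbf N(\mathbf x)),
$$

where $\mathbf N(\mathbf x)$ has independent Poisson entries with means $x_j$.

**Lemma 3 (Optimizing the Poisson objective).** *Algorithm 1 runs in polynomial time and returns $S\in\mathcal K$ with $\mathbb E\underline f(S)\ge(1-\epsilon)F(\mathbf 1_T)$ for every $T\in\mathcal K$.*

The algorithm and the proof are in Section 4.

**Proof of Theorem 1(i).** Suppose $\mu<\infty$, and let $T$ attain $\mathrm{OPT}_s$. We may assume $T\neq\emptyset$. Put $s_i=h(\phi^i(T))\le s$. In each zone, apply Lemma 1 with $y_j=N_j^\gamma$, followed by Lemma 2. This gives

$$
F(\mathbf 1_T)\ge\sum_iq_i\,\alpha(\delta,\mu,s_i)\,s_i\ge\alpha(\delta,\mu,s)\,\mathrm{OPT}_s .
$$

The claim follows from Lemma 3 and $f^{\rm WC}\ge\underline f$.

If $\mu=\infty$, then $\alpha=e^{-\delta}(1-1/e)$. The algorithm of Calinescu et al. (2011) maximizes a monotone submodular function over a matroid with expected ratio $1-1/e$. We apply it to $\underline f$ and use (3). ∎

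On the instances of part (ii), $f^{\rm WC}$ lies in $[0,1]$ and can be evaluated to any fixed accuracy in polynomial time. Repeating a randomized algorithm with a better expected ratio would therefore solve an NP-hard problem with one-sided error. This gives the following consequences.

**Corollary 1 (The critical spread).** *Assume $\mathsf{NP}\ne\mathsf{RP}$, and let $\delta^*(\mu)=\ln\frac{\beta_\mu(0)}{1-1/e}$.*

1. *Every ratio below $1-1/e$ is achievable on $(\delta,\mu)$-instances if and only if $\delta\le\delta^*(\mu)$. We have $\delta^*(1)\approx0.459$, $\delta^*(2)\approx0.201$ and $\delta^*(\infty)=0$.*
2. *If $\delta<\delta^*(\mu)$ and some optimal solution has all zone shares at most $s<1$, then a ratio strictly above $1-1/e$ is achievable.*
3. *For unrestricted convex uncertainty sets, no positive constant ratio is achievable, even under MNL.*

The table lists some values of the threshold next to the sandwich bound.

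| | $\delta=0.2$ | $\delta=0.45$ | $\delta=1$ |
|---|---|---|---|
| Sandwich bound $e^{-\delta}(1-1/e)$ | 0.518 | 0.403 | 0.233 |
| Nested logit, $\mu=2$, $s=1$ | 0.632 | 0.493 | 0.284 |
| MNL, $s=1$ | 0.632 | 0.632 | 0.368 |
| MNL, $s=1/2$ | 0.736 | 0.638 | 0.368 |

### 3.3 Uncertainty coupled across zones

Now let the adversary choose $(\mathbf v^i)_{i\in I}$ from a single compact set $\mathcal V\subset\mathbb R^{I\times[m]}$, not necessarily convex. The objective becomes

$$
f^{\rm C}(S)=\min_{(\mathbf v^i)\in\mathcal V}\sum_iq_i\,h(G^i(e^{\mathbf v^i}\circ\mathbf 1_S)).
$$

This inner problem is nonconvex, but our algorithm needs only the coordinatewise minima of $\mathcal V$.

**Theorem 2 (Exact threshold under coupled uncertainty).** *Consider instances in which $\mathcal V$ has width at most $\delta$ and all indices are at most $\mu$. Let*

$$
\alpha^{\rm C}(\delta,\mu)=\min_{0\le s\le1}\ \beta_\mu(s)\big(s+(1-s)e^{-\delta}\big).
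$$

*The algorithm of Theorem 1 has expected ratio at least $(1-\epsilon)\alpha^{\rm C}$ for maximizing $f^{\rm C}$. Achieving the ratio $\alpha^{\rm C}+\epsilon$ is NP-hard, even with a cardinality constraint and a polyhedral $\mathcal V$.*

**Proof of the guarantee.** The case $\mu=\infty$ follows as before, since (3) holds for $f^{\rm C}$. For finite $\mu$, (4) gives

$$
\alpha^{\rm C}=\inf_{\omega>0}\frac{\mathbb Eh(\omega N^\gamma)}{h(e^\delta\omega)}. \tag{7}
$$

Fix a nonempty $T\in\mathcal K$, and let $W_i=G^i(\mathbf w^i\circ\mathbf 1_T)$. The tangent plane at $\mathbf 1_T$ gives $G^i(\mathbf w^i\circ\mathbf y)\ge W_i\sum_{j\in T}p_{ij}y_j$ on $\mathbb R^T_+$, where $(p_{ij})_{j\in T}$ is a probability vector. By concavity of $h$,

$$
F(\mathbf 1_T)\ge\sum_iq_i\,\mathbb Eh(W_iN^\gamma)\ge\alpha^{\rm C}\sum_iq_i\,h(e^\delta W_i)\ge\alpha^{\rm C}f^{\rm C}(T).
$$

Now apply Lemma 3 and $f^{\rm C}\ge\underline f$. ∎

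The hardness claim is proved in Section 5. The threshold $\alpha(\delta,\mu,1)$ for independent zones is the same minimum restricted to $s\in\{0,1\}$, and coupling can lower it strictly. For MNL at $\delta=\delta^*(1)$, the point $s=1/2$ gives $\alpha^{\rm C}<0.601$, while $\alpha=1-1/e$.

## 4 A Robust Algorithm

We maximize $F$ by a sampled Frank–Wolfe method and then round. First delete all locations that belong to no feasible set.

> **Algorithm 1: Poisson ascent and rounding**
>
> 1. Set $\tau=\epsilon/(3m^2)$ and $M=\lceil36m^2/\epsilon^2\rceil$. Let $\mathbf x$ be the indicator vector of any base of the matroid.
> 2. Repeat $\lceil\tau^{-1}\ln(3/\epsilon)\rceil$ times:
>    - For each $j$, let $\hat d_j$ be the average of $g(\mathbf n+\mathbf 1_{\{j\}})-g(\mathbf n)$ over $M$ independent samples $\mathbf n$ of $\mathbf N(\mathbf x)$.
>    - Find a base $B$ of maximum $\hat{\mathbf d}$-weight, and set $\mathbf x\leftarrow(1-\tau)\mathbf x+\tau\mathbf 1_B$.
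> 3. Round $\mathbf x$ to a base $S$ by randomized pipage rounding.

The rounding step has the following property (Calinescu et al., 2011). For $\mathbf x$ in the base polytope and any monotone submodular $f$, it returns in polynomial time a base $S$ with $\mathbb Ef(S)\ge\mathbb Ef(R)$, where $R$ contains each $j$ independently with probability $x_j$.

**Proof of Lemma 3.** Let $\Theta$ be an exponential variable of mean one, independent of the vector $\mathbf A$ in (2). Then $h(t)=\mathbb E[1-e^{-\Theta t}]$. Homogeneity and (2) give

$$
h\big(G(\mathbf w\circ\mathbf n^\gamma)\big)=\mathbb E\Big[1-\exp\Big(-\sum_j\Theta^\mu A_jw_j^\mu n_j\Big)\Big]. \tag{8}
$$

In zone $i$, put $c^i_j=1-\exp(-\Theta^\mu A^i_j(w^i_j)^\mu)\in[0,1]$. Then

$$
g(\mathbf n)=\sum_iq_i\,\mathbb E\Big[1-\prod_j(1-c^i_j)^{n_j}\Big],\qquad
F(\mathbf x)=\sum_iq_i\,\mathbb E\big[1-e^{-\mathbf c^i\cdot\mathbf x}\big].
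$$

In particular, $F$ is concave and nondecreasing.

Let $D=\max_j\sum_iq_i\,\mathbb Ec^i_j$. Each sampled increment in Step 2 lies in $[0,D]$ and has mean $\partial_jF(\mathbf x)$. Hence $\mathbb E\|\hat{\mathbf d}-\nabla F(\mathbf x)\|_1\le mD/\sqrt M$. All second derivatives of $F$ have absolute value at most $D$.

Let $\mathbf x^*$ maximize $F$ over the base polytope, with value $F^*$. By monotonicity, $F^*\ge F(\mathbf 1_T)$ for all $T\in\mathcal K$. Taking singletons and using $1-e^{-c}\ge c/2$ on $[0,1]$ gives $F^*\ge D/2$.

In each iteration, $\hat{\mathbf d}\cdot(\mathbf 1_B-\mathbf x^*)\ge0$. Together with concavity, this gives

$$
\nabla F(\mathbf x)\cdot(\mathbf 1_B-\mathbf x)\ge F^*-F(\mathbf x)-\|\hat{\mathbf d}-\nabla F(\mathbf x)\|_1 .
$$

By Taylor's theorem, the expected gap $\Delta_t=F^*-\mathbb EF(\mathbf x)$ after $t$ iterations satisfies

$$
\Delta_{t+1}\le(1-\tau)\Delta_t+\frac{\tau mD}{\sqrt M}+\frac{\tau^2m^2D}2\le(1-\tau)\Delta_t+\frac{2\epsilon\tau}3F^* .
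$$

Since $\Delta_0\le F^*$, the final expected gap is at most $\epsilon F^*$. Conditionally on the final $\mathbf x$, rounding gives

$$
\mathbb E\underline f(S)\ge\sum_iq_i\,\mathbb E\Big[1-\prod_j(1-c^i_jx_j)\Big]\ge F(\mathbf x).\qquad∎
$$

The vectors $\mathbf A^i$ appear only in the analysis. The algorithm itself only evaluates the CPGFs.

## 5 Hardness of Approximation

### 5.1 Locations and zones

An instance of *$r$-ary label cover* consists of a regular $r$-uniform hypergraph $(\mathcal U,\mathcal H)$ and maps $\pi_{H,t}:[L]\to[K]$. There is one map for each hyperedge $H=(u_t)_{t\in\mathbb Z_r}$ and each $t\in\mathbb Z_r$. A labeling $\ell:\mathcal U\to[L]$ *strongly satisfies* $H$ if all the values $\pi_{H,t}(\ell(u_t))$ agree. It *weakly satisfies* $H$ if at least two of them agree.

We use Proposition 3.2 of Barman et al. (2021). For all fixed $r\ge2$ and $\xi>0$, there is a constant $K$ for which it is NP-hard to distinguish the following cases.

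- **YES:** some labeling strongly satisfies every hyperedge.
- **NO:** every labeling weakly satisfies at most a fraction $\xi$ of the hyperedges.

Both thresholds are continuous in $(\delta,1/\mu)$. After decreasing $\delta$ and $\mu$ if necessary, we may therefore assume that they are finite and rational. Fix a large $r$ and a small $\zeta>0$, and set $\xi=\zeta^3/(8r^2)$.

The locations are the pairs in $\mathcal U\times[L]$, and the cardinality bound is $C=|\mathcal U|$. The zones are the pairs $(H,\boldsymbol\sigma)\in\mathcal H\times\mathbb Z_r^K$. They have equal demands summing to one.

In zone $(H,\boldsymbol\sigma)$, a location $(u_t,a)$ on a vertex of $H$ has *position* $t$, *color* $k=\pi_{H,t}(a)$, and *group* $t+\sigma_k\in\mathbb Z_r$. Each construction below declares some groups *active*. Every active group is a nest with parameter $\mu$. Every other location is a singleton nest with a fixed attraction of at most $\zeta/m$. Together, those locations add at most $\zeta$ to the CPGF, and hence to the zone share. The instance has polynomial size.

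In the YES case, let $T=\{(u,\ell(u)):u\in\mathcal U\}$ for a strongly satisfying labeling $\ell$. In each zone, the $r$ locations of $T$ on the hyperedge have the same color, so each group contains exactly one of them.

For the NO case, fix $S$ with $|S|\le C$. Call $H$ *matched* if two locations of $S$ have the same color and different positions in $H$. Draw a zone $(H,\boldsymbol\sigma)$ uniformly at random. Let $X_d$ be the number of locations of $S$ in group $d$ if $H$ is unmatched, and let $X_d=0$ otherwise.

**Lemma 4 (Poisson bound in the NO case).** *In the NO case, at most a fraction $\zeta$ of the hyperedges are matched. Moreover, for all $d\in\mathbb Z_r$ and $\omega>0$,*

$$
\mathbb Eh(\omega X_d^\gamma)\le\frac r{r-1}\,\mathbb Eh(\omega N^\gamma),\qquad
\mathbb EX_d^\gamma\le\frac r{r-1}\,\beta_\mu(0).
$$

**Proof.** Let $n_H$ count the locations of $S$ on the vertices of $H$. Regularity gives $\mathbb En_H\le r$. Hence at most a fraction $\zeta/2$ of the hyperedges have $n_H>2r/\zeta$.

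Label each vertex $u$ independently and uniformly from $\{a:(u,a)\in S\}$, or arbitrarily if this set is empty. A matched hyperedge with $n_H\le2r/\zeta$ is weakly satisfied with probability at least $\zeta^2/(4r^2)$. Such hyperedges therefore form a fraction at most $4r^2\xi/\zeta^2=\zeta/2$. This proves the first claim.

Now let $H$ be unmatched, and let $n_{H,k}$ count its selected locations of color $k$. These all have one position. They therefore fall into group $d$ together, with probability $1/r$ and independently across colors. For $\theta\ge0$,

$$
\mathbb E[e^{-\theta X_d}\mid H]=\prod_k\Big(1-\frac{1-e^{-\theta n_{H,k}}}r\Big)\ge\exp\Big(-\frac{n_H(1-e^{-\theta})}{r-1}\Big).
$$

Here we used $1-y/r\ge e^{-y/(r-1)}$ for $y\in[0,1]$, and $1-e^{-\theta n}\le n(1-e^{-\theta})$ for integers $n\ge0$. The final lower bound holds trivially when $H$ is matched. Jensen's inequality over $H$ gives

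$$
\mathbb E[1-e^{-\theta X_d}]\le1-\exp\Big(-\frac r{r-1}(1-e^{-\theta})\Big)\le\frac r{r-1}\,\mathbb E[1-e^{-\theta N}].
$$

By Proposition 1 and (8), applied to $G(Y)=Y$, the function $n\mapsto h(\omega n^\gamma)$ is a mixture of the functions $n\mapsto1-e^{-\theta n}$. Averaging over $\theta$ proves the first inequality. Dividing it by $\omega$ and letting $\omega\to0$ proves the second. ∎

### 5.2 The reductions

**Proof of Theorem 1(ii).** We give one construction for each term in (1). All constants can be chosen so that the utilities are rational.

*The term $\beta_\mu(s)$.* Choose $\omega$ so that $z=h(\omega)$ is slightly below $s$, and take $\zeta\le s-z$. Only group $0$ is active, and its locations have the fixed attraction $\omega$.

In the YES case, every zone share of $T$ lies in $[z,z+\zeta]$, so $\mathrm{OPT}_s\ge z$. In the NO case, matched hyperedges contribute at most $\zeta$, and so do the singleton nests. Lemma 4 and (4) give

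$$
f^{\rm WC}(S)\le\mathbb Eh(\omega X_0^\gamma)+2\zeta\le\frac r{r-1}\,\beta_\mu(z)\,z+2\zeta .
$$

This is at most $(\beta_\mu(s)+\epsilon)z$ when $z$ is close to $s$, $r$ is large and $\zeta$ is small.

*The term $e^{-\delta}\beta_\mu(0)$.* Now all groups are active. Take $\eta>0$ with $\eta+\zeta\le s$. In each zone, the adversary chooses a probability vector $(\lambda_{k,t})_{t\in\mathbb Z_r}$ for each color $k$. A location of color $k$ and position $t$ then has utility

$$
\ln(\eta/r)-\delta\lambda_{k,t}.
$$

This uncertainty set is a polytope of width at most $\delta$ with at most $r^K$ vertices.

In the YES case, the $r$ active locations of $T$ have a common color $k$ and lie in distinct nests. Their contribution to the CPGF is $\frac\eta r\sum_te^{-\delta\lambda_{k,t}}$, which lies in $[\eta e^{-\delta/r},\eta]$ by Jensen's inequality. All zone shares of $T$ are thus at most $s$, and

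$$
\mathrm{OPT}_s\ge z:=\frac{\eta e^{-\delta/r}}{1+\eta}.
$$

In the NO case, consider an unmatched hyperedge. Each color used by $S$ occurs in a single position, and the adversary puts all the mass for that color there. Every selected active location then has attraction $\eta e^{-\delta}/r$. Since $h(t)\le t$, Lemma 4 gives

$$
f^{\rm WC}(S)\le\frac{\eta e^{-\delta}}r\sum_{d\in\mathbb Z_r}\mathbb EX_d^\gamma+2\zeta\le\frac r{r-1}\,\eta\,e^{-\delta}\beta_\mu(0)+2\zeta .
$$

This is at most $(e^{-\delta}\beta_\mu(0)+\epsilon)z$ when $1/r$, $\eta$ and $\zeta/\eta$ are small. ∎

**Proof of the hardness claim in Theorem 2.** Choose $\omega$ nearly attaining the infimum in (7). Only group $0$ is active. Its locations of color $k$ and position $t$ have attraction $\omega e^{\delta(1-\lambda_{H,k,t})}$. The probability vector $(\lambda_{H,k,t})_t$ is shared by all zones of the hyperedge $H$.

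In the YES case, fix $H$ and let $k$ be the common color. As $\boldsymbol\sigma$ varies, the position of the active location of $T$ is uniform on $\mathbb Z_r$. The average share over the zones of $H$ is therefore at least

$$
\frac1r\sum_te^{-\delta\lambda_{H,k,t}}\,h(e^\delta\omega)\ge e^{-\delta/r}h(e^\delta\omega).
$$

In the NO case, the adversary lowers every selected active attraction to $\omega$ on the unmatched hyperedges. By Lemma 4, $f^{\rm C}(S)\le\frac r{r-1}\mathbb Eh(\omega N^\gamma)+2\zeta$. For a suitable $\omega$, large $r$ and small $\zeta$, the ratio of the two bounds is below $\alpha^{\rm C}+\epsilon$. ∎

## 6 Conclusion

Robustness destroys the submodularity of the MCP, and unrestricted convex uncertainty rules out every constant ratio. With bounded spread, the best possible ratio is $\alpha(\delta,\mu,s)$. Up to the critical spread, the robust problem has the same threshold $1-1/e$ as the deterministic one. The algorithm that attains these ratios remains optimal when the uncertainty is coupled across zones.

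Our hard uncertainty sets have a number of vertices that grows as $\epsilon$ shrinks. We leave open the threshold for a fixed small number of customer types, and for special shapes such as ellipsoids. We have not tested Algorithm 1 computationally.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Call $B:\mathbb R^m_+\to\mathbb R_+$ a *Laplace exponent* if some $\mathbb R^m_+$-valued Lévy process $\mathbf A(t)$ satisfies $\mathbb Ee^{-\mathbf A(t)\cdot\mathbf z}=e^{-tB(\mathbf z)}$ for all $t\ge0$ and $\mathbf z\ge0$. We use three standard facts.

- Each coordinate $z_j$ is a Laplace exponent, given by a deterministic drift.
- Nonnegative combinations of Laplace exponents are Laplace exponents. Add independent processes run at the corresponding speeds.
- If $B$ is a Laplace exponent and $0<\theta<1$, then so is $B^\theta$. Run the process along an independent stable subordinator $R(t)$ with $\mathbb Ee^{-yR(t)}=e^{-ty^\theta}$.

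Set $\mu_j=\mu$ at the sinks, and let $B_l(\mathbf z)=G_l(\mathbf z^{1/\mu})^{\mu_l}$ at every node. Then $B_j=z_j$ at the sinks. At the other nodes, $B_l=\sum_ca_{lc}B_c^{\mu_l/\mu_c}$ with $\mu_l/\mu_c\le1$. By induction, every $B_l$ is a Laplace exponent. Hence so is $G(\mathbf z^{1/\mu})=B_{\rm root}(\mathbf z)^{1/\mu_{\rm root}}$. Taking $\mathbf A=\mathbf A(1)$ and $\mathbf z=\mathbf Y^\mu$ gives (2). ∎

### A.2 Proof of Proposition 3

Let $C\ge2$, $\kappa=1-1/C$ and $\theta=\kappa^C$. The locations are $g_1,\dots,g_C$ and $o_1,\dots,o_C$, and at most $C$ may be opened.

For $a,b\in[C]$, zone $(a,b)$ has demand $\kappa^{a-1}/C^2$. It gives the fixed utility $M$ to $g_a$ and $o_b$, and $-M$ to all other locations. These zones have total demand $1-\theta$.

One further zone has demand $q_0=\theta e^\delta/(C\eta)$, where $\eta>0$. There, each $g_a$ has utility $-M$, and $o_b$ has utility $\ln\eta-\delta\lambda_b$. The adversary chooses the probability vector $(\lambda_b)_{b\in[C]}$.

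Consider the limit $M\to\infty$, and suppose that $g_1,\dots,g_{a-1}$ have been chosen. Adding $g_a$ gains $\kappa^{a-1}/C$, and adding a later $g_{a'}$ gains strictly less. Adding any $o_b$ gains

$$
\frac{\kappa^{a-1}-\theta}C+q_0\,h(\eta e^{-\delta})<\frac{\kappa^{a-1}}C .
$$

These finitely many strict inequalities persist for large finite $M$. The greedy heuristic therefore selects $g_1,\dots,g_C$, whose value tends to $1-\theta$.

The value of $\{o_1,\dots,o_C\}$ tends to $1-\theta+q_0\,h(C\eta e^{-\delta/C})$. As $\eta\to0$, this tends to $1-\theta+\theta e^{\delta(1-1/C)}$. Finally, $\theta\to1/e$ as $C\to\infty$, so the ratio of the two values tends to $(e-1)/(e-1+e^\delta)$. ∎
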